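# Dropout as a Low-Rank Regularizer for Matrix Factorization with Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fully observed matrix, the global optima of matrix factorization with dropout are known to solve a convex problem regularized by the squared nuclear norm. We show that this conclusion survives when almost all entries are missing. For a bounded $n\times n$ matrix with a singular value of order $n$, on the order of $n\log n$ random entries suffice. At every sufficiently large factorization size, the dropout objective on those entries attains its minimum, and every minimizer is entrywise close to the convex solution computed from the whole matrix. No rank assumption, spectral gap, clipping or additional regularizer is used. The dependence of the error on the dimension and the sample size is optimal among all estimators.

## 1 INTRODUCTION

Low-rank structure in a matrix $X\in\mathbb R^{m\times n}$ can be sought by fitting factors $U\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{n\times d}$, or by solving a convex problem with a spectral penalty. Cavazza et al. [1] linked the two approaches through dropout. They considered

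$$\min_{U,V,d}\ \mathbb E_r\big\|X-\tfrac1\theta U\operatorname{diag}(r)V^\top\big\|_F^2,\tag{1}$$

where the $r_k$ are independent Bernoulli$(\theta)$ variables and, for a fixed $0<p<1$,

$$\theta=\theta(d)=\frac{p}{d-(d-1)p}.\tag{2}$$

Their main result [1, Theorem 3] says that the product $UV^\top$ at a global optimum of (1) solves

$$\min_A\ \|X-A\|_F^2+\gamma\|A\|_\star^2,\qquad \gamma=\frac{1-p}{p}.\tag{3}$$

This theorem needs all $mn$ entries of $X$. In applications such as recommendation, only the entries in a sparse set $\Omega$ are known, and dropout training addresses

$$\min_{U,V}\ \mathbb E_r\big\|P_\Omega\big(X-\tfrac1\theta U\operatorname{diag}(r)V^\top\big)\big\|_F^2,\tag{4}$$

where $P_\Omega$ sets the other entries to zero. We ask whether (4) still finds the solution of (3).

Our contributions are as follows.

1. We show that the convex envelope argument of [1] cannot answer this question, because the regularizer induced by (4) does not depend on the missing entries.
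2. We prove that the answer is nevertheless positive. With logarithmically many random observations per row and column, (4) attains its minimum at all large sizes $d$. Every minimizer approximates the solution of (3) in each entry, with an error bound that does not grow with $d$.
3. We weaken global optimality to optimality in one column at a time, and we allow non-uniform sampling.
4. We prove a matching lower bound in the dimension and the sample size.

**Paper outline.** Section 2 discusses earlier work. Sections 3 and 4 set up the problem, Section 5 states the main theorem, and Section 6 shows that it is sharp. Section 7 concludes. Proofs are collected in the Supplementary Material.

## 2 RELATED WORK

For complete data, Mianjy, Arora and Vidal [2] strengthened [1] by describing the global optima at each fixed size. They also analyzed the landscape for tied factors and small dropout rates. Mianjy and Arora [3] treated deep linear networks, Pal et al. [4] treated structured dropout, and Senen-Cerda and Sanders [5] obtained local convergence rates. None of these results covers missing entries.

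The closest work is by Arora, Bartlett, Mianjy and Srebro [6]. They derived the penalty in (4) and showed that its *expectation* over the sample induces a weighted nuclear norm. Their Theorem 1 bounds the risk of the clipped product in terms of an assumed bound on that expected penalty at the minimizer. Training, however, controls only the penalty on the observed entries. We prove a bound on the expected penalty rather than assume one, and we identify the unclipped minimizer entry by entry.

Gillis and Glineur [7] showed that rank-one approximation with missing entries is NP-hard in the worst case, and that its infimum may be unattained. Existence of a minimizer of (4) is therefore part of what must be proved.

Our proof borrows several ideas. Certifying a factorization by a maximization over rank-one matrices follows Haeffele and Vidal [8]. Leaving out a row is a standard route to entrywise bounds [9, 10], and extracting a well-behaved core of a random graph is in the spirit of Alon and Kahale [11]. Our count of large singular values adapts the local-to-global argument of Barak, Raghavendra and Steurer [12], as developed in [13, 14].

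## 3 DROPOUT WITH MISSING ENTRIES

Throughout, $X\ne0$ is fixed and scaled so that $\|X\|_\infty:=\max_{ij}|X_{ij}|\le1$. Let $\pi\in\mathbb R^m$ and $\nu\in\mathbb R^n$ be positive probability vectors. Each pair $(i,j)$ belongs to $\Omega$ independently with probability

$$q_{ij}=N\pi_i\nu_j\le1.$$

Thus $N$ is the expected sample size. We write $q=\min_{ij}q_{ij}$. Uniform sampling is the case $\pi_i=1/m$, $\nu_j=1/n$.

By (2), $(1-\theta)/\theta=\gamma d$. Separating mean and variance in each entry, as in [1, 6], turns the objective of (4) into

$$\|P_\Omega(X-UV^\top)\|_F^2+\gamma d\sum_{k=1}^d\|P_\Omega(u_kv_k^\top)\|_F^2,\tag{5}$$

where $u_k,v_k$ are the columns of $U,V$.

We call $(U,V)$ **columnwise optimal** if no replacement of a single pair $(u_k,v_k)$ lowers (5). Every global minimizer is columnwise optimal.

## 4 CONNECTIONS WITH THE NUCLEAR NORM

It is convenient to weight all norms by the sampling distribution. On $\mathbb R^m$ we use $\langle x,x'\rangle=\sum_i\pi_ix_ix_i'$, with norm $|x|$, and on $\mathbb R^n$ we use $\nu$ in the same way. For matrices, put

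$$\langle A,Z\rangle=\sum_{ij}\pi_i\nu_jA_{ij}Z_{ij},\qquad \|A\|^2=\langle A,A\rangle,\qquad A[y]_i=\sum_j\nu_jA_{ij}y_j .$$

Singular values, the operator norm $\|\cdot\|_{\rm op}$ and the nuclear norm $\|\cdot\|_*$ refer to the operator $y\mapsto A[y]$. Our target is

$$A^*=\arg\min_A\ \|X-A\|^2+\gamma\|A\|_*^2.\tag{6}$$

Under uniform sampling this objective is (3) divided by $mn$, so $A^*$ is exactly the matrix of [1].

Let $X=\sum_l\sigma_l\phi_l\psi_l^\top$ be the singular value decomposition. By [1, Theorem 4], applied to $\operatorname{diag}(\sqrt\pi)X\operatorname{diag}(\sqrt\nu)$,

$$A^*=\sum_l(\sigma_l-\tau)_+\,\phi_l\psi_l^\top,\qquad\text{where}\quad \tau=\gamma\sum_l(\sigma_l-\tau)_+ .\tag{7}$$

Since $\tau\ge\gamma(\sigma_1-\tau)$ and $\tau^2/\gamma\le\sum_l\sigma_l^2\le1$, the threshold satisfies

$$(1-p)\sigma_1\le\tau\le1,\qquad 1/\gamma\le\tau^{-2}.\tag{8}$$

The route to $A^*$ in [1] passes through the smallest penalty over all factorizations of a given matrix. With missing entries, that quantity is degenerate.

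**Proposition 1.** *For any $\Omega$, the function*

$$\Lambda_\Omega(A)=\inf\Big\{\gamma d\sum_{k=1}^d\|P_\Omega(u_kv_k^\top)\|_F^2:\ d\ge1,\ UV^\top=A\Big\}$$

*depends only on $P_\Omega(A)$.*

Hence there are factorizations whose objective is arbitrarily close to the infimum over $(U,V,d)$ and whose missing entries take any prescribed values. Approximate optimality alone gives no guarantee that is uniform in $d$.

## 5 LARGE AND VARIABLE SIZE FACTORS

Exact minimizers behave differently. The following is our main result.

**Theorem 1.** *There are absolute constants $K$ and $C$ with the following property. Suppose that the expected number of observations in every row and every column is at least $\kappa$, where*

$$\kappa\ge K\tau^{-8}\log(m+n).\tag{9}$$

*Then, with probability at least $1-(m+n)^{-3}$, the following statements hold simultaneously for all $d\ge\kappa/q$.*

*(a) Problem (4) attains its minimum.*

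*(b) Every columnwise optimal $(U,V)$ satisfies $\|u_kv_k^\top\|_\infty\le12/(\gamma\tau d)$ for all $k$.*

*(c) Every columnwise optimal $(U,V)$ satisfies*

$$\|UV^\top-A^*\|\le C\tau^{-4}\sqrt{\frac{\log(m+n)}{\kappa}},\tag{10}$$

$$\|UV^\top-A^*\|_\infty\le C\tau^{-10}\sqrt{\frac{\log(m+n)}{\kappa}}.\tag{11}$$

The matrix $X$ enters the hypotheses only through $\tau$. By (8), $\tau$ is bounded below whenever $p$ is fixed and $\sigma_1$ is bounded below. This holds, for example, if the average entry is bounded away from zero.

Under uniform sampling of an $n\times n$ matrix we may take $\kappa=N/n$. For $\tau$ bounded below, the theorem then requires $N\gtrsim n\log n$. It covers every $d\ge n$ and gives entrywise error $O(\sqrt{n\log n/N})$. At these sizes the factorization imposes no rank constraint, so all the regularization comes from dropout.

Under the hypothesis of [1], where $d$ is optimized too, the size restriction disappears.

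**Corollary 1.** *Let $(U,V,d)$ minimize (4) over the factors and their size. On the event of Theorem 1, it satisfies (10) and (11). If $q=1$, then $UV^\top=A^*$, whether or not (9) holds.*

The last sentence is [1, Theorem 3].

**Remark 1.** If $X$ has rank $r$, then $\|X-A^*\|\le\tau\sqrt r\le\sqrt{\gamma r}$. Suppose that $r$ and $1/\sigma_1$ stay bounded, that $\kappa/\log(m+n)\to\infty$, and that $p\to1$ slowly enough. Then (10) gives $\|UV^\top-X\|\to0$, so dropout completes $X$ itself.

The main difficulty is part (b). A rank-one term can be huge on a missing entry $(i,j)$ if it is tiny on the columns observed in row $i$ and on the rows observed in column $j$. We first show that each term is bounded outside a small exceptional set of rows and columns. After that set is deleted, the term lies near a short list of candidates, which depends neither on $d$ nor on the deleted observations. Independence then shows that the exceptional set is empty.

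## 6 SHARPNESS

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $m=n$ be even and sufficiently large, let $p=4/5$, and sample uniformly with $q\le c$. For every estimator $\widehat A$ based on $(\Omega,P_\Omega X)$, there is $X\in\{\pm1\}^{n\times n}$ with $\tau\ge1/8$ such that, with probability at least $1/2$,*

$$\|\widehat A-A^*\|_\infty\ge c\min\Big\{1,\sqrt{\frac{\log n}{qn}}\Big\}.$$

Thus, for $\tau$ bounded below, no method improves on the sample size in (9) or the rate in (11) by more than a constant factor.

## 7 CONCLUSIONS

The link between dropout and squared nuclear norm regularization does not require complete data. A logarithmic number of observations per row and column forces all dropout minimizers of large size to approximate the full-data solution, at the optimal entrywise rate.

We have not optimized the powers of $\tau$, and fixed sizes below $\kappa/q$ are not covered. Like the theorem of [1], ours describes optima and makes no claim about the running time of training.

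---

# SUPPLEMENTARY MATERIAL

## A NOTATION AND CONCENTRATION

The letters $C,c$ and the symbol $O(\cdot)$ involve absolute constants independent of $K$. In Sections A–F, $o(z)$ denotes a quantity whose ratio to $z$ is bounded by a function of $K$ alone that tends to zero as $K\to\infty$. We take $K$ sufficiently large.

Products and squares of vectors are entrywise, and $\odot$ is the entrywise product of matrices. The vector $x_I$ equals $x$ on $I$ and zero elsewhere. "Rank one" includes the zero matrix.

For a large absolute constant $C_1$, put

$$L=\log(m+n),\quad \varepsilon=C_1\sqrt{L/\kappa},\quad \lambda=\gamma d,\quad \delta_0=\frac{q}{\tau^2\kappa},\quad B=\sqrt{12/\tau}.$$

The hypotheses give $\kappa\le N\pi_i\le n$ and $\kappa\le N\nu_j\le m$. With (8) and (9), this yields

$$\varepsilon=o(\tau^4),\qquad 1/\lambda\le\delta_0=q\cdot o(\tau^6),\qquad N\ge\kappa\max(m,n)\ge\kappa^2.\tag{S1}$$

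Define $W_{ij}=\mathbf 1_{(i,j)\in\Omega}/q_{ij}$ and $E=W-\mathbf 1\mathbf 1^\top$. The empirical inner product is

$$\langle A,Z\rangle_W=\langle W\odot A,Z\rangle=\frac1N\sum_{(i,j)\in\Omega}A_{ij}Z_{ij},$$

with seminorm $\|\cdot\|_W$.

Let $P,Q$ project onto the left and right singular vectors of $X$ with $\sigma_l>\tau/2$. Let $\mathcal V$ be the span of the matrices $(Px)(Qy)^\top$. The rows and columns of $X$ have norm at most one, so

$$\sum_l\sigma_l^2\phi_{l,i}^2\le1,\qquad \sum_l\sigma_l^2\psi_{l,j}^2\le1.\tag{S2}$$

In particular, $\|Z\|_\infty\le4\tau^{-2}\|Z\|$ for $Z\in\mathcal V$.

Let $\mathcal G$ be the event that

$$\|E\|_{\rm op}\le\varepsilon,\quad \|E\odot X\|_{\rm op}\le\varepsilon,\quad W[\mathbf 1]\le2,\quad W^\top[\mathbf 1]\le2,\tag{S3}$$

and that, for all $Z,Z'\in\mathcal V$,

$$|\langle E\odot X,Z\rangle|\le\varepsilon^2\tau^{-2}\|Z\|,\qquad |\langle E,Z\odot Z'\rangle|\le\varepsilon^2\tau^{-2}\|Z\|\|Z'\|.\tag{S4}$$

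We claim that $\Pr(\mathcal G^c)\le(m+n)^{-5}$. We use the matrix Bernstein inequality [15, Theorem 1.6]. If $S_a$ are independent centered $d_1\times d_2$ matrices of spectral norm at most $b$, and both $\sum\mathbb ES_aS_a^\top$ and $\sum\mathbb ES_a^\top S_a$ have norm at most $v$, then $\sum S_a$ has norm at least $t$ with probability at most $(d_1+d_2)e^{-t^2/(2v+2bt/3)}$.

Note that $|E_{ij}|\le1/q_{ij}$ and $\mathbb EE_{ij}^2\le1/q_{ij}$. For the operator norms in (S3), use the summands $\sqrt{\pi_i\nu_j}E_{ij}e_ie_j^\top$, with or without the factor $X_{ij}$. These have $b,v\le1/\kappa$. The other two bounds in (S3) follow from Chernoff's inequality for the row and column counts.

For (S4), let $z_{ij}$ list $X_{ij}$ and the $(i,j)$ entries of an orthonormal basis of $\mathcal V$. Then $\|z_{ij}\|_2^2\le17\tau^{-4}$ and $\sum\pi_i\nu_jz_{ij}z_{ij}^\top\preceq2\,\mathrm{Id}$. The summands $\pi_i\nu_jE_{ij}z_{ij}z_{ij}^\top$ therefore have $b,v\le34\tau^{-4}/N$. Since $N\ge\kappa^2$, their sum has norm at most $C\tau^{-2}L/\kappa$ with the required probability. This proves the claim.

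On $\mathcal G$ we have $\|E\odot xy^\top\|_{\rm op}\le\varepsilon\|x\|_\infty\|y\|_\infty$. Hence, for $Y$ of rank one and arbitrary $Z$ and $y$,

$$|\langle E,Y\odot Z\rangle|\le\varepsilon\|Y\|_\infty\|Z\|_*,\qquad \big|\|Y\|_W-\|Y\|\big|\le\varepsilon\|Y\|_\infty,\tag{S5}$$

$$\big|W[y^2]-|y|^2\mathbf 1\big|\le\varepsilon\|y\|_\infty|y|.\tag{S6}$$

The second inequality in (S5) follows from the first with $Z=Y$.

## B THE STRUCTURE OF OPTIMAL TERMS

In this section we work on $\mathcal G$ and take $d\ge\kappa/q$. With $Y_k=\lambda u_kv_k^\top$, the objective (5) divided by $N$ is

$$F_W=\|X-A\|_W^2+\frac1\lambda\sum_k\|Y_k\|_W^2,\qquad A=\frac1\lambda\sum_kY_k.$$

Let $\mathcal C\subset\mathbb R^\Omega$ be the closure of the set of restrictions of rank-one matrices. This cone is preserved by scaling any row or column. The function $F_W$ is coercive on $\mathcal C^d$, so it has a minimizer there.

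Call a tuple in $\mathcal C^d$ **stable** if no replacement of one term by an element of $\mathcal C$ lowers $F_W$. Minimizers on $\mathcal C^d$ are stable. By continuity, so are the tuples that come from columnwise optimal factors.

For $Z\in\mathbb R^\Omega$, put

$$g_Z(Y)=2\langle Z,Y\rangle_W-\|Y\|_W^2,\qquad s(Z)=\max_{Y\in\mathcal C}g_Z(Y).$$

By scaling, $\langle Z,Y\rangle_W\le\sqrt{s(Z)}\,\|Y\|_W$ on $\mathcal C$, and a maximizer has $\|Y\|_W^2=s(Z)\le\|Z\|_W^2$.

The *energy* of row $i$ of $Z$ is $\sum_j\nu_jW_{ij}Z_{ij}^2$, and column energies are defined symmetrically. Call $Z$ **tame** if all these energies are at most $2$. By (S3), $X$ is tame.

**Lemma 1.** *For a stable tuple, $R=X-A$ and all the $Y_k$ are tame, and*

$$s(R)-8/\lambda\le g_R(Y_k)=\|Y_k\|_W^2\le s(R).\tag{S7}$$

*Proof.* Replacing $Y_k$ by $Y$ changes $\lambda F_W$ by

$$g_R(Y_k)-g_R(Y)+\lambda^{-1}\|Y-Y_k\|_W^2,$$

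which must be nonnegative. Scale row $i$ of $Y_k$ by $1+t$ and differentiate at $t=0$. This gives

$$\sum_j\nu_jW_{ij}R_{ij}(Y_k)_{ij}=\sum_j\nu_jW_{ij}(Y_k)_{ij}^2.$$

By Cauchy–Schwarz, the energy of this row of $Y_k$ is at most that of $R$. Summing over $k$ gives $\sum_j\nu_jW_{ij}R_{ij}(X-R)_{ij}\ge0$, so the energy of this row of $R$ is at most that of $X$. The same argument applies to columns.

Averaging the row identity over $i$ gives $g_R(Y_k)=\|Y_k\|_W^2$. Finally, take $Y$ to maximize $g_R$ and use $\|Y-Y_k\|_W^2\le8$. ∎

Set $\alpha=\tau^2\sqrt\varepsilon$. Then $\alpha=o(\tau^4)$ and $\varepsilon/\alpha=o(1)$.

**Lemma 2.** *For $Y=uv^\top$ there are sets $I_0,J_0$ with $\pi(I_0^c),\nu(J_0^c)\le\alpha$ such that $\bar Y=u_{I_0}v_{J_0}^\top$ satisfies $\|\bar Y\|_\infty\le2\|Y\|_W/\alpha$. In particular, $\|\bar Y\|=\|\bar Y\|_W+o(1)\|Y\|_W$.*

*Proof.* Let $a$ be the largest number with $\pi\{i:|u_i|\ge a\}\ge\alpha$, and let $I_0=\{i:|u_i|\le a\}$. Define $b$ and $J_0$ from $v$ in the same way.

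The indicator of the rectangle $\{|u_i|\ge a\}\times\{|v_j|\ge b\}$ has norm at least $\alpha$. By (S5), its $W$-norm is at least $\alpha/2$. Thus $\|Y\|_W\ge ab\alpha/2$. The last assertion also follows from (S5). ∎

**Lemma 3.** *Every term of a stable tuple has $\|Y_k\|_W\ge3\tau/4$.*

*Proof.* Let $\rho\le\tau^{-2}$ be the number of singular values of $X$ above $\tau$. Put $H_l=\phi_l\psi_l^\top$ and $H=\sum_{l\le\rho}H_l$. By (S2), $H$ and each $H_l$ with $l\le\rho$ have entries bounded by $\tau^{-2}$. Therefore

$$\|H_l\|_W=1+o(1),\qquad \|W\odot H\|_{\rm op}\le1+\varepsilon\rho\tau^{-2}=1+o(1).$$

For $Y$ of rank one, split $\langle H,Y\rangle_W$ into the parts inside and outside $I_0\times J_0$. Lemma 2 and (S3) give

$$\langle H,Y\rangle_W\le\|W\odot H\|_{\rm op}\|\bar Y\|+\tau^{-2}\sqrt{4\alpha}\,\|Y\|_W\le(1+o(1))\|Y\|_W.$$

The resulting bound extends to $\mathcal C$ by continuity. By (7), $\langle X,H\rangle=\tau(\rho+1/\gamma)$. Hence

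$$\tau(\rho+1/\gamma)-\varepsilon\rho\le\langle X,H\rangle_W=\sum_{l\le\rho}\langle R,H_l\rangle_W+\frac1\lambda\sum_k\langle H,Y_k\rangle_W\le(1+o(1))(\rho+1/\gamma)\sqrt{s(R)}.$$

So $s(R)\ge(1-o(1))\tau^2$. Now apply (S7) and (S1). ∎

**Lemma 4.** *Let $Y\in\mathcal C$ be tame, with $\|Y\|_W\ge3\tau/4$. There are sets $I,J$, vectors $x,y$ supported on them, and a number $\beta\ge\tau/2$ such that $Y=xy^\top$ on $\Omega\cap(I\times J)$ and:*

1. *$\|x\|_\infty,\|y\|_\infty\le B$ and $|x|^2,|y|^2\ge3\beta/4$.*
2. *$W[y^2]\ge\beta/2$ on $I$ and $W[y^2]\le\beta/2$ off $I$. The same holds for $W^\top[x^2]$ and $J$.*
3. *$\pi(I^c)+\nu(J^c)\le C\varepsilon^2/\tau^2$.*

*If $Y$ is the restriction of a given rank-one matrix, then $xy^\top$ can be taken equal to that matrix on all of $I\times J$.*

We call $(I,J)$ a **core** of $Y$.

*Proof.* First let $Y=uv^\top$, under the weaker assumptions that all energies are at most $3$ and $\|Y\|_W\ge0.7\tau$. In Lemma 2 we then have $\|\bar Y\|_W^2\ge\|Y\|_W^2-6\alpha$. Therefore

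$$\beta:=\|\bar Y\|=(1+o(1))\|Y\|_W\in[\tau/2,2].$$

Rescale $u,v$ so that $|u_{I_0}|^2=|v_{J_0}|^2=\beta$. With $a=\|u_{I_0}\|_\infty$ and $b=\|v_{J_0}\|_\infty$, Lemma 2 gives $\varepsilon ab=o(\beta)$.

Call $(I,J)$ *self-supporting* if $W[v_J^2]\ge\beta/2$ on $I$ and $W^\top[u_I^2]\ge\beta/2$ on $J$. Consider the decreasing sequences

$$I_{t+1}=\{i\in I_0:W[v_{J_t}^2]_i\ge\beta/2\},\qquad J_{t+1}=\{j\in J_0:W^\top[u_{I_t}^2]_j\ge\beta/2\}.$$

If $|v_{J_t}|^2\ge3\beta/4$, then (S6) and Chebyshev's inequality give $\pi(I_0\setminus I_{t+1})\le16\varepsilon^2b^2/\beta$. Consequently

$$|u_{I_{t+1}}|^2\ge\beta-16\varepsilon^2a^2b^2/\beta\ge3\beta/4.$$

By symmetry and induction, the sequences stop at a self-supporting pair on which both squared norms are at least $3\beta/4$.

Unions of self-supporting pairs are self-supporting. Let $(I,J)$ be the largest one, and set $x=u_I$, $y=v_J$. Maximality gives property 2. For $i\in I$, the energy bound gives $u_i^2\beta/2\le3$, so $u_i^2\le B^2$. With the symmetric bound, this proves property 1.

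Off $I$ we have $W[y^2]\le\frac23|y|^2$. Thus (S6) gives $\pi(I^c)\le9\varepsilon^2B^2/|y|^2\le C\varepsilon^2/\tau^2$. The same holds for $J$, which proves property 3.

A general $Y$ in the lemma is a limit of restrictions of such matrices. Pass to a subsequence on which $(I,J)$ is constant and $(x,y,\beta)$ converges. All the stated properties pass to the limit. ∎

## C A SHORT LIST OF CANDIDATES

Fix sets $I,J$, not both full, and put

$$\omega=\pi(I^c)+\nu(J^c),\qquad \delta=\omega+\delta_0.$$

Call $(x,y)$ **admissible** if the two vectors are supported on $I$ and $J$, have entries bounded by $B$, and satisfy $W[y^2]\ge\tau/8$ on $I$ and $W^\top[x^2]\ge\tau/8$ on $J$.

**Lemma 5.** *There is a list $\mathcal N_{I,J}$ of at most $\exp(C\tau^{-2}L)$ admissible pairs, determined by $\Omega\cap(I\times J)$, with the following property on $\mathcal G$. Suppose that a term of a stable tuple, of any size $d\ge\kappa/q$, agrees with $xy^\top$ on $\Omega\cap(I\times J)$ for an admissible $(x,y)$. Then some $(\tilde x,\tilde y)\in\mathcal N_{I,J}$ satisfies*

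$$|x-\tilde x|+|y-\tilde y|\le C\tau^{-5/2}\sqrt\delta.$$

*Proof.* Let $W',E'$ equal $W,E$ on $I\times J$ and zero elsewhere. Define $g',s'$ using $W'$ in place of $W$. Take the list to be empty unless $\|E'\|_{\rm op}\le\varepsilon$ and $W'[\mathbf 1],W'^\top[\mathbf 1]\le2$. These conditions depend only on $W'$, and they hold on $\mathcal G$.

*Step 1: a reference residual.* Among tame $Z$ supported on $\Omega\cap(I\times J)$, let $R'$ minimize

$$\varphi(Z)=\|X-Z\|_{W'}^2+s'(Z)/\gamma.$$

This is a continuous, strictly convex function on a compact convex set, so $R'$ is determined by $W'$.

Take a stable tuple with residual $R$. Zeroing rows and columns preserves rank one, so $s'(R)\le s(R)$. Also $2R_{ij}Y_{ij}-Y_{ij}^2\le R_{ij}^2$, so tameness gives $g_R(Y)-g'_R(Y)\le2\omega$. By (S7),

$$g'_R(Y_k)\ge s'(R)-8\delta\quad\text{for all }k.\tag{S8}$$

It follows that

$$s'(Z)\ge g'_Z(Y_k)\ge s'(R)-8\delta+2\langle Z-R,Y_k\rangle_{W'}.$$

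The average of the $Y_k$ is $\gamma(X-R)$. Averaging over $k$ and expanding the square in $\varphi$ gives

$$\varphi(Z)\ge\varphi(R)+\|Z-R\|_{W'}^2-8\delta/\gamma.$$

The restriction of $R$ to $I\times J$ is tame, so $\varphi(R')\le\varphi(R)$. By (8),

$$\|R-R'\|_{W'}^2\le8\delta/\tau^2.\tag{S9}$$

*Step 2: approximate equations.* Let $(x,y)$ be as in the statement, and put $e=(W'\odot R)[y]-x\,W'[y^2]$. Since $W'[y^2]\le2B^2$,

$$g'_R((x+h)y^\top)-g'_R(xy^\top)\ge2\langle h,e\rangle-2B^2|h|^2.$$

Taking $h=e/(2B^2)$ and using (S8) gives $|e|^2\le16B^2\delta$. Cauchy–Schwarz in each row gives

$$|(W'\odot(R-R'))[y]|^2\le2B^2\|R-R'\|_{W'}^2.$$

Put $M=W'\odot R'$ and $\eta=8B\sqrt\delta/\tau$. By (S9) and symmetry,

$$\big|M[y]-x\,W'[y^2]\big|\le\eta,\qquad \big|M^\top[x]-y\,W'^\top[x^2]\big|\le\eta.\tag{S10}$$

Let $\mathcal T$ be the set of all admissible pairs satisfying (S10). It is determined by $W'$. It remains to cover $\mathcal T$, and for this we use only the conditions on $W'$ stated at the start.

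*Step 3: $M$ has few large singular values.* Let $t$ be the number of singular values of $M$ that are at least $\tau/32$. Let $\mathbf a_i,\mathbf b_j\in\mathbb R^t$ list the $i$th and $j$th coordinates of the corresponding left and right singular vectors. Then

$$\sum_i\pi_i\mathbf a_i\mathbf a_i^\top=\sum_j\nu_j\mathbf b_j\mathbf b_j^\top=\mathrm{Id}.$$

Define

$$\Phi_{ij}=\frac{(\mathbf a_i^\top\mathbf b_j)^2}{\|\mathbf a_i\|_2\|\mathbf b_j\|_2},$$

with value zero if either vector vanishes. Cauchy–Schwarz and the tameness of $R'$ give

$$\Big(\frac{t\tau}{32}\Big)^2\le\Big(\sum_{ij}\pi_i\nu_jW'_{ij}R'_{ij}\,\mathbf a_i^\top\mathbf b_j\Big)^2\le\Big(\sum_{ij}\pi_i\nu_jW'_{ij}(R'_{ij})^2\,\frac{\|\mathbf a_i\|_2^2+\|\mathbf b_j\|_2^2}{2}\Big)\langle W',\Phi\rangle\le2t\langle W',\Phi\rangle.$$

We have $0\le\Phi_{ij}\le\frac12(\mathbf a_i^\top\mathbf b_j)^2(\|\mathbf a_i\|_2^{-2}+\|\mathbf b_j\|_2^{-2})$, so $\sum_{ij}\pi_i\nu_j\Phi_{ij}\le1$. Moreover, $\Phi_{ij}$ is the inner product of $\mathbf a_i^{\otimes2}/\|\mathbf a_i\|_2$ and $\mathbf b_j^{\otimes2}/\|\mathbf b_j\|_2$. Both families have mean squared norm $t$, so $\|\Phi\|_*\le t$.

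Thus $(t\tau/32)^2\le2t(1+\varepsilon t)$. Since $\varepsilon=o(\tau^2)$, we get $t\le C\tau^{-2}$.

*Step 4: the covering.* Let $M_0$ be the rank-$t$ truncation of $M$. For two pairs in $\mathcal T$, subtracting the first relations in (S10) gives

$$(x-\tilde x)\,W'[y^2]=M[y-\tilde y]-\tilde x\,W'[y^2-\tilde y^2]+e',\qquad |e'|\le2\eta.$$

Write $W'=\mathbf 1_I\mathbf 1_J^\top+E'$ and use admissibility. We obtain

$$\frac\tau8|x-\tilde x|\le|M_0[y-\tilde y]|+B\big||y|^2-|\tilde y|^2\big|+\Big(\frac\tau{32}+2\varepsilon B^2\Big)|y-\tilde y|+2\eta.$$

The coefficient in parentheses is at most $\tau/16$. Define

$$\Psi(x,y)=\big(M_0[y],\ M_0^\top[x],\ B|x|^2,\ B|y|^2\big).$$

Adding the symmetric inequality yields

$$\frac\tau{16}\big(|x-\tilde x|+|y-\tilde y|\big)\le2|\Psi(x,y)-\Psi(\tilde x,\tilde y)|+4\eta.\tag{S11}$$

Tameness gives $|M[y]|,|M^\top[x]|\le2B$. So $\Psi(\mathcal T)$ lies in a ball of radius $CB^3$ in a Euclidean space of dimension $2t+2$.

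Choose a maximal $\eta$-separated subset of $\Psi(\mathcal T)$, and let $\mathcal N_{I,J}$ contain one preimage in $\mathcal T$ of each point. Its size is at most $(1+C/\sqrt\delta)^{2t+2}$. This is at most $\exp(C\tau^{-2}L)$, because $\delta\ge\omega\ge\kappa/N\ge1/(mn)$. By (S11), every pair in $\mathcal T$ is within $96\eta/\tau\le C\tau^{-5/2}\sqrt\delta$ of the list. ∎

## D PROOF OF THEOREM 1(a) AND (b)

Fix $I,J$, not both full, and let $z\ge1$ be the total number of omitted rows and columns. Then $N\omega\ge\kappa z$. Assume that $\pi(I^c)\ge\omega/2$; otherwise exchange rows and columns in what follows. Define the seminorm $T$ by

$$T(h)^2=\frac1{\pi(I^c)}\sum_{i\notin I}\pi_iW[h^2]_i=\frac1{N\pi(I^c)}\sum_{(i,j)\in\Omega,\ i\notin I}h_j^2.$$

The observations in this sum are independent of $\mathcal N_{I,J}$. Condition on the list, and take a pair in it with $|\tilde y|^2\ge\tau/4$. For $h=\tilde y$, the last sum has independent summands in $[0,B^2]$ and mean $N\pi(I^c)|\tilde y|^2$. Chernoff's inequality gives

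$$\Pr\big(T(\tilde y)^2<0.9|\tilde y|^2\big)\le e^{-c\tau^2\kappa z}.$$

By (9),

$$\sum_{z\ge1}(m+n)^z\exp\big(C\tau^{-2}L-c\tau^2\kappa z\big)\le(m+n)^{-5}.$$

So, outside an event of this probability, $T(\tilde y)^2\ge0.9|\tilde y|^2$ for all such $I,J$ and $\tilde y$. We now assume this as well as $\mathcal G$.

By Lemmas 1, 3 and 4, every term of a stable tuple has a core. Suppose that one has a core $(I,J)$ that is not full, with data $x,y,\beta$. The pair $(x,y)$ is admissible. Let $\tilde y$ be given by Lemma 5, and put $h=y-\tilde y$. Lemma 4 and (S1) give $\delta=o(\tau^6)$, so

$$|h|^2\le C\tau^{-5}\delta=o(\tau).$$

We claim that $T(h)^2=o(\tau)$ too. If $\omega\le\delta_0$, then $W_{ij}\le1/q$ gives

$$T(h)^2\le|h|^2/q\le C\tau^{-5}\delta_0/q=o(\tau).$$

If $\omega>\delta_0$, then $\delta\le4\pi(I^c)$, and (S6) gives

$$T(h)^2\le|h|^2+\frac{2\varepsilon B|h|}{\sqrt{\pi(I^c)}}\le o(\tau)+C\varepsilon\tau^{-3}=o(\tau).$$

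Since $|y|^2\ge3\tau/8$, we have $|\tilde y|^2=(1+o(1))|y|^2\ge\tau/4$. The triangle inequality now yields $T(y)^2\ge(0.9-o(1))|y|^2$. But Lemma 4 gives $T(y)^2\le\beta/2\le\frac23|y|^2$, a contradiction.

Thus all cores are full. A minimizer on $\mathcal C^d$ therefore consists of restrictions of rank-one matrices, which proves (a).

For columnwise optimal factors, Lemma 4 gives $Y_k=x_ky_k^\top$ on all entries, with

$$\|x_k\|_\infty,\|y_k\|_\infty\le B,\qquad |x_k|^2,|y_k|^2\ge\frac{3\tau}8,\qquad W[y_k^2],\,W^\top[x_k^2]\ge\frac\tau4.\tag{S12}$$

So $\|Y_k\|_\infty\le12/\tau$, which is (b). ∎

## E PROOF OF THE BOUND (10)

Fix columnwise optimal factors, so that $A=UV^\top$. Let $Y$ be drawn uniformly from $Y_1,\dots,Y_d$. Let $Y^*$ equal $\tau\phi_l\psi_l^\top$ with probability $\gamma(\sigma_l-\tau)_+/\tau$. These probabilities sum to one by (7).

In this section $\mathbb E$ refers only to such draws. Thus $\mathbb EY=\gamma A$ and $\mathbb EY^*=\gamma A^*$. For a random rank-one matrix $Z$, extend the objective by

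$$F_W(Z)=\|X-\gamma^{-1}\mathbb EZ\|_W^2+\gamma^{-1}\mathbb E\|Z\|_W^2.$$

Define $F(Z)$ in the same way with $\|\cdot\|$ in place of $\|\cdot\|_W$.

Expanding the square and using (S7) gives

$$\gamma\big(F_W(Y)-F_W(Y^*)\big)=\mathbb Eg_R(Y^*)-\mathbb Eg_R(Y)-\gamma\|A-A^*\|_W^2\le8/\lambda.\tag{S13}$$

Put $R^*=X-A^*$ and $D(Y)=\tau^2-2\langle R^*,Y\rangle+\|Y\|^2$. Since $\langle R^*,A^*\rangle=\tau^2/\gamma$, another expansion gives

$$\Gamma^2:=\gamma\big(F(Y)-F(Y^*)\big)=\gamma\|A-A^*\|^2+\mathbb ED(Y).\tag{S14}$$

We first bound $D$ from below. Write $Y=\beta ab^\top$ with $|a|=|b|=1$, and set $\hat Y=\beta(Pa)(Qb)^\top$ and $w=|Pa||Qb|$. The singular values of $R^*$ are $\min(\sigma_l,\tau)$, and $|a-Pa||b-Qb|\le1-w$. Hence $\langle R^*,Y\rangle\le\beta\tau(1+w)/2$, and

$$D(Y)\ge(\beta-\tau)^2+\beta\tau(1-w)\ge\tfrac34\beta^2(1-w)\ge\tfrac38\|Y-\hat Y\|^2.\tag{S15}$$

As $Y-\hat Y$ has rank at most two, it follows that

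$$\big(\mathbb E\|Y\|^2\big)^{1/2}\le\tau+\Gamma,\qquad \big(\mathbb E\|Y-\hat Y\|_*^2\big)^{1/2}\le C\Gamma.$$

Up to a constant independent of $Z$, the difference $\gamma(F_W(Z)-F(Z))$ equals

$$G(Z)=-2\,\mathbb E\langle E\odot X,Z\rangle+\gamma^{-1}\mathbb E\langle E,Z\odot Z'\rangle+\mathbb E\langle E,Z\odot Z\rangle,$$

where $Z'$ is an independent copy of $Z$. Both $\hat Y$ and $Y^*$ lie in $\mathcal V$. So (S4) and (8) give

$$|G(\hat Y)|+|G(Y^*)|\le C\varepsilon^2\tau^{-4}(\tau+\Gamma)^2.$$

Next use the identity

$$Y\odot Y'-\hat Y\odot\hat Y'=(Y-\hat Y)\odot Y'+\hat Y\odot(Y'-\hat Y'),$$

both for an independent copy $Y'$ and for $Y'=Y$. We have $\|Y\|_\infty\le12/\tau$ and $\|\hat Y\|_\infty\le4\tau^{-2}\|Y\|$. Thus (S3), (S5), (8) and Cauchy–Schwarz give

$$|G(Y)-G(\hat Y)|\le C\varepsilon\tau^{-4}\Gamma(\tau+\Gamma).$$

Combine these estimates with (S13) and $8/\lambda\le C\varepsilon^2\tau^{-2}$. We obtain

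$$\Gamma^2\le C\varepsilon^2\tau^{-2}+C\varepsilon\tau^{-3}\Gamma+o(1)\Gamma^2.$$

Therefore

$$\Gamma\le C\varepsilon\tau^{-3},\qquad \|A-A^*\|\le\Gamma/\sqrt\gamma\le C\varepsilon\tau^{-4}.\tag{S16}$$

This is (10). ∎

## F PROOF OF THE BOUND (11)

Write $Y_k=\beta_ka_kb_k^\top$, where $a_k=x_k/|x_k|$ and $b_k=y_k/|y_k|$. By (S12), $a_k$ and $b_k$ have entries bounded by $C/\tau$.

By (S14) and (S15), some $\beta_k$ is within $\Gamma$ of $\tau$. By (S7) and Lemma 3, the numbers $\|Y_k\|_W$ differ from one another by at most $C/(\lambda\tau)$. By (S5), each is within $12\varepsilon/\tau$ of $\beta_k$. Hence

$$|\beta_k-\tau|\le C\varepsilon\tau^{-3}=o(\tau)\quad\text{for all }k.\tag{S17}$$

*Step 1: concentration in one row.* Fix a row $i$. Let $I$ omit only $i$, and let $J$ be full. Deleting this row lowers $W^\top[x_k^2]$ by at most $B^2/\kappa=o(\tau)$, so $((x_k)_I,y_k)$ is admissible. Lemma 5 supplies $\tilde y_k$ such that $h=y_k-\tilde y_k$ has $|h|^2\le C\tau^{-5}(\pi_i+\delta_0)$.

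We have $|E_{ij}|\le\min\{1/q,\,1/(\kappa\pi_i)\}$ and $\sum_j\nu_j|E_{ij}|\le3$. Cauchy–Schwarz therefore gives

$$\sum_j\nu_j|E_{ij}||h_j|\le C\tau^{-7/2}\kappa^{-1/2}.\tag{S18}$$

For a fixed $f$ with $\|f\|_\infty\le1$, the sum $E[f]_i$ has independent centered terms bounded by $1/\kappa$, and variance at most $1/\kappa$. The list is independent of row $i$. Apply Bernstein's inequality to all vectors $f=\tilde y\tilde y'/B^2$ and $f=X_{i\cdot}\tilde y/B$ formed from the list. Take a union bound over these vectors and over all rows, and do the same for columns. With failure probability at most $(m+n)^{-5}$, all these sums are at most $C\varepsilon/\tau$ in absolute value.

Combining this with (S18) and normalizing by (S12), we obtain for all $i,k,l$

$$|E[b_kb_l]_i|\le C\varepsilon\tau^{-5},\qquad |(E\odot X)[b_k]_i|\le C\varepsilon\tau^{-4}.\tag{S19}$$

The corresponding bounds hold for columns.

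*Step 2: solving for one row.* Put $\xi_k=\beta_ka_{k,i}$, so that $|\xi_k|\le C$. Stationarity in the $i$th entry of $u_k$ reads

$$\xi_kW[b_k^2]_i+\frac1\lambda\sum_l\xi_lW[b_kb_l]_i=(W\odot X)[b_k]_i.$$

By (S19) and (8),

$$\xi_k+\frac1\lambda\sum_l\langle b_k,b_l\rangle\xi_l=\langle X_{i\cdot},b_k\rangle+O(\varepsilon\tau^{-7}).\tag{S20}$$

We show that $\xi_k^\circ=\langle R^*_{i\cdot},b_k\rangle$ also satisfies (S20). By (S2), $|R^*_{i\cdot}|\le1$, so $|\xi_k^\circ|\le1$. The singular value decomposition gives the identity

$$\tau^{-2}R^{*\top}\big[A^*[R^*_{i\cdot}]\big]=A^*_{i\cdot}.\tag{S21}$$

Expanding the square and using $\|R^*\|_{\rm op}=\tau$ gives

$$\big|\tau^{-2}\beta_lR^{*\top}[a_l]-b_l\big|^2\le D(Y_l)/\tau^2.$$

Thus, with errors measured in $|\cdot|$, (S14), (S16) and (S21) yield

$$\frac1\lambda\sum_l\xi_l^\circ b_l=\tau^{-2}R^{*\top}\big[A[R^*_{i\cdot}]\big]+O\Big(\frac{\Gamma}{\gamma\tau}\Big)=A^*_{i\cdot}+O(\varepsilon\tau^{-6}).$$

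Add $R^*_{i\cdot}$ and take the inner product with $b_k$. This proves (S20) for $\xi^\circ$.

The matrix of the system (S20) is the identity plus a positive semidefinite matrix. Therefore

$$\Big(\frac1d\sum_k(\xi_k-\xi_k^\circ)^2\Big)^{1/2}\le C\varepsilon\tau^{-7}.$$

By symmetry, the same bound holds in column $j$ for $\zeta_k=\beta_kb_{k,j}$ and $\zeta_k^\circ=\langle R^*_{\cdot j},a_k\rangle$.

*Step 3: the entry.* By (S17), $1/\beta_k=\beta_k/\tau^2+O(\varepsilon\tau^{-5})$. Using Step 2 and $d/\lambda\le\tau^{-2}$,

$$A_{ij}=\frac1\lambda\sum_k\frac{\xi_k\zeta_k}{\beta_k}=\frac1{\lambda\tau^2}\sum_k\beta_k\xi_k^\circ\zeta_k^\circ+O(\varepsilon\tau^{-10})=\tau^{-2}\big\langle R^*_{\cdot j},A[R^*_{i\cdot}]\big\rangle+O(\varepsilon\tau^{-10}).$$

By (S16), replacing $A$ by $A^*$ in the last expression costs $O(\varepsilon\tau^{-6})$. By (S21), its main term then equals $A^*_{ij}$. This proves (11).

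We have excluded three events, each of probability at most $(m+n)^{-5}$ and none depending on $d$. This completes the proof of Theorem 1. ∎

## G REMAINING PROOFS

**Proof of Proposition 1.** Let $A'$ agree with $A=UV^\top$ on $\Omega$. Then $A'-A$ is a sum of $m$ single-row matrices, each of rank one and zero on $\Omega$. Split every $u_kv_k^\top$ into $t$ equal parts and append these $m$ matrices. The result is a factorization of $A'$ of size $td+m$, whose penalty is $1+m/(td)$ times the original one. Letting $t\to\infty$ gives $\Lambda_\Omega(A')\le\Lambda_\Omega(A)$. The reverse inequality follows by symmetry. ∎

**Proof of Corollary 1.** Splitting every rank-one term into $t$ equal parts preserves both the product and the objective (5). So the same product is attained by a global minimizer of size $td$, and Theorem 1 applies for large $t$.

If $q=1$, then $W=\mathbf 1\mathbf 1^\top$ and $F_W=F$. Lemma 1 and (S13)–(S15) then hold without any condition on $\kappa$ or the size. They give $\gamma\|UV^\top-A^*\|^2\le8/(\gamma td)$ for every $t$. ∎

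**Proof of Theorem 2.** Put

$$h=\min\Big\{1,\ \tfrac12\sqrt{\frac{\log n}{qn}}\Big\},\qquad \eta=3\sqrt{\frac{\log n}{n}}.$$

The ratio $\eta/h$ is as small as we wish if $q$ is small and $n$ is large.

Draw $X$ as follows. Its first $n/2$ rows consist of ones. Choose a row $i_0$ uniformly from the lower half. Fill that half with independent signs, of mean $h$ in row $i_0$ and mean zero elsewhere. Every such $X$ has $\sigma_1\ge2^{-1/2}$. Since $\gamma=1/4$, (8) gives $1/8\le\tau\le1/2$.

By Hoeffding's inequality, with probability tending to one all row means $\bar x=X[\mathbf 1]$ are within $\eta$ of their expectations given $i_0$. Let $S$ be the operator $y\mapsto X^\top[X[y]]$. Since $\|X\|_{\rm op}\le1$, on this event

$$\big|S\mathbf 1-\tfrac12\mathbf 1\big|\le\eta+n^{-1/2}\le2\eta.$$

By (7), $A^*[y]=X[f(S)y]$, where $f(s)=(1-\tau/\sqrt s)_+$ and $f(0)=0$. This function is $32$-Lipschitz, and $f(1/2)\ge1/4$. The spectral theorem and $|X_{i\cdot}|=1$ give

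$$\big\|A^*[\mathbf 1]-f(\tfrac12)\bar x\big\|_\infty\le64\eta.$$

So the mean of row $i_0$ of $A^*$ exceeds every other row mean in the lower half by at least $h/4-130\eta\ge h/5$. An estimator with entrywise error below $h/20$ therefore identifies $i_0$.

Compare the law of the observations given $i_0$ with the law in which the whole lower half is unbiased. The Kullback–Leibler divergence is at most $qnh^2\le\frac14\log n$. By Fano's inequality, any procedure identifies $i_0$ with probability at most

$$\frac{\frac14\log n+\log2}{\log(n/2)},$$

which tends to $1/4$. For large $n$, the error is thus at least $h/20$ with probability above $1/2$ on average over $X$, and hence for some fixed $X$. ∎
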